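\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Ot}{\widetilde{\mathcal{O}}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\side}{\operatorname{side}}

\title{A Hybrid Search-and-Descent Algorithm with Complexity below $\varepsilon^{-3}$\\
for Stochastic Nonconvex Optimization in Six Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
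The hybrid SARAH-SGD method of Tran-Dinh, Pham, Phan and Nguyen finds an $\varepsilon$-stationary point with $\Oc(\varepsilon^{-3})$ stochastic gradients under average smoothness and bounded variance. This exponent is optimal when the dimension may grow with $1/\varepsilon$. We prove that it is not optimal on $\R^p$ for $p\le 6$. Under the same assumptions and with the same oracle, $\Ot(\varepsilon^{-3+1/64})$ stochastic gradients suffice, both in expectation and with high probability. We need no bounded domain, function values or higher-order smoothness. The algorithm alternates variance-reduced descent with branching random searches in nested cubes. Each search shows that the points still worth visiting form a small set, and this makes the later searches inside its cube cheap. The bound also holds in any ambient dimension when the expected objective depends on at most six unknown linear forms.
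\end{abstract}

\section{Introduction}\label{sec:intro}
We study the unconstrained problem
\begin{equation}\label{eq:prob}
\min_{x\in\R^p}\Big\{f(x):=\E_\xi[f(x;\xi)]\Big\},
\end{equation}
where $f$ is differentiable and possibly nonconvex. An algorithm may draw independent samples $\xi$ and evaluate the unbiased gradient $\nabla f(\cdot;\xi)$ at up to two points per sample. Its cost $\mathcal T_{ge}$ is the number of these evaluations.

\paragraph{Goal and assumptions:}
We seek a point $\widetilde x$ with $\E\norm{\nabla f(\widetilde x)}^2\le\varepsilon^2$, starting from a given $x_0$. The hypotheses are those of Tran-Dinh et al.\ \cite{TPPN}, and the constants in them are known to the algorithm.

\begin{assumption}\label{as:A}
There are $\Delta,L,\sigma>0$ such that, for all $x,y\in\R^p$:
\begin{itemize}
\item[(a)] $f(x_0)-\inf f\le\Delta$;
\item[(b)] $\E_\xi\norm{\nabla f(x;\xi)-\nabla f(y;\xi)}^2\le L^2\norm{x-y}^2$;
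\item[(c)] $\E_\xi\norm{\nabla f(x;\xi)-\nabla f(x)}^2\le\sigma^2$.
\end{itemize}
\end{assumption}
By Jensen's inequality, (b) makes $\nabla f$ $L$-Lipschitz.

\paragraph{Key idea:}
Take $L=\sigma=\Delta=1$. A descent path can have length of order $1/\varepsilon$, and a variance-reduced method pays $\varepsilon^{-2}$ per unit of length. To do better we jump over most of the path, choosing destinations by random search. The difficulty is that a search must compare function values using only noisy gradients.

Two facts make this affordable. First, a candidate far above the current value can be rejected by a rough, cheap estimate. Second, once we have searched a cube and descended a little below the best candidate, the part of that cube near or below the current value is small; otherwise the search would have hit it. Denser searches in its subcubes therefore reject most candidates early. Repeating this on smaller and smaller cubes, we eventually afford a search dense enough to hit a thin neighborhood of the descent path itself.

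\paragraph{Related work:}
For fixed $L$ and $\Delta$, the main theorem of \cite{TPPN} gives $\mathcal T_{ge}=\Oc(\sigma\varepsilon^{-3}+\sigma^3\varepsilon^{-1})$ for a single-loop method that mixes the SARAH estimator \cite{SARAH} with an unbiased one. The exponent $3$ is also attained in \cite{STORM,SPIDER,PAGE,LNT,SNVRG}. For $\varepsilon\le\sigma$, the best dimension-free bound is
\begin{equation}\label{eq:sota}
\Oc\big(L\Delta\sigma\varepsilon^{-3}+\sigma^2\varepsilon^{-2}\big).
\end{equation}
Arjevani et al.\ \cite{ACD} match it from below, using instances whose dimension is polynomial in $1/\varepsilon$. Recent work treats heavy tails \cite{FSCR} and unknown parameters \cite{JWY}; under Assumption~\ref{as:A} the exponent there remains $3$.

Fixed dimension has mainly been studied with exact oracles. Vavasis \cite{Vav} and Bubeck and Mikulincer \cite{BM} improve on gradient descent on a cube. On $\R^p$, Hollender and Zampetakis \cite{HZ} use $\Oc(\varepsilon^{-(p-1)})$ exact values, and Zhou, Sugiyama and Suzuki \cite{ZSS} give randomized trapping methods that use gradients only. For $p=6$, the bound of \cite{HZ} is $\varepsilon^{-5}$ even without noise. The preprint \cite{Fixed} shows that, with exact values and gradients, randomized methods beat gradient descent polynomially for $3\le p\le5$, while $\widetilde\Omega(\varepsilon^{-2})$ queries are necessary for $p\ge6$. We know of no published bound below $\varepsilon^{-3}$ under Assumption~\ref{as:A} in dimension six.

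Several of our tools are borrowed. Random sampling followed by descent goes back to Aldous \cite{Ald}. Descending just far enough to beat a discretization error is used in \cite{BM}, and our distance penalty is the notion of unreachable points from \cite{HZ}. The estimators are multilevel Monte Carlo estimators \cite{Hei}, close to nested variance reduction \cite{SNVRG}. Discarding cubes by coarse estimates is standard in global optimization; see, e.g., \cite{Mun}. Lemma~\ref{le:mark}(b) is an elementary form of the link between percolation on trees and capacity \cite{Lyo}.

\paragraph{Contribution:}
\begin{itemize}
\item[(a)] For $p\le6$ and $\varepsilon\le\sigma$, under Assumption~\ref{as:A} alone, we obtain
\[
\mathcal T_{ge}=\Ot\Big(\big(1+L\Delta/\sigma^2\big)\,(\sigma/\varepsilon)^{3-1/64}\Big).
\]
For fixed $L,\Delta,\sigma$ this is polynomially smaller than both the bound of \cite{TPPN} and \eqref{eq:sota}. When $\sigma^2\le L\Delta$, it is the leading term of \eqref{eq:sota} times $(\varepsilon/\sigma)^{1/64}$, up to logarithms.
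\item[(b)] The new technical step is an amortized analysis of nested searches. The cost of all searches inside a cube is charged to one small cover, whose existence follows from the earlier search of that cube.
\item[(c)] The same bound holds for every $p$, with no dependence on $p$, if the gradients of $f$ lie in an unknown subspace of dimension at most six. The noise need not lie in that subspace.
\end{itemize}
Together with \cite{Fixed}, this shows that in dimension six the dimension-free exponent is optimal for exact oracles but not for stochastic ones.

The result has clear limits. It concerns $p=6$; smaller $p$ follow by padding, and we claim no sharp exponent in any dimension. It does not cover general objectives with $p\ge7$. The method is not single-loop and its constants are large, so we report no experiments.

\paragraph{Organization:}
Section~\ref{sec:est} constructs the estimators. Section~\ref{sec:alg} gives the algorithm, its complexity and the extension. The proofs are in the two appendices.

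\paragraph{Notation:}
Norms and distances are Euclidean. A \emph{dyadic cube} is a set $B=s(k+[0,1)^6)$ with $s\in2^{\mathbb Z}$ and $k\in\mathbb Z^6$. It has side $s$, corner $c(B):=sk$, and $64$ children of side $s/2$. Sums over sides run over powers of two. The symbols $\Oc$ and $\lesssim$ hide absolute constants, and $\Ot$ also hides powers of logarithms of the parameters. We often use that a curve of length $\ell$ comes within distance $s$ of only $\Oc(1+\ell/s)$ dyadic cubes of side $s$.

\section{Hybrid estimators on dyadic cubes}\label{sec:est}
This section provides two subroutines. One follows a descent path, and the other estimates how low the objective gets in given cubes.

We first normalize. By adding unused coordinates, assume $p=6$. Let $\varepsilon\le\sigma$, and let $S_0$ be a large absolute constant, fixed in Appendix~\ref{ap:cover}. Let $S$ be the least power of $4$ with $S\ge S_0$ and $S^{64}\ge2\sigma/\varepsilon$. Put
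\begin{equation}\label{eq:scale}
N:=S^{64},\qquad A:=1+\frac{L\Delta}{\sigma^2},\qquad
\varphi(x):=\frac{NL}{\sigma^2}\,f\Big(x_0+\frac{\sigma}{L}x\Big).
\end{equation}
Then $N\lesssim\sigma/\varepsilon$. The function $\varphi$ satisfies Assumption~\ref{as:A} with starting point $0$ and with $(\Delta,L,\sigma)$ replaced by $(AN,N,N)$. A point with $\norm{\nabla\varphi}\le1$ corresponds to one with $\norm{\nabla f}\le\sigma/N\le\varepsilon/2$.

We compare points through the penalized difference
\[
g_x(z):=\varphi(z)-\varphi(x)+\tfrac12\norm{z-x},\qquad m_x(B):=\inf_{z\in B}g_x(z).
\]
The triangle inequality gives
\begin{equation}\label{eq:tri}
g_x(z)\le g_x(y)+g_y(z).
\end{equation}
Fix a failure probability $\tau\in(0,\frac12]$. All oracle calls are made through the next lemma, each time with fresh samples.

\begin{lemma}\label{le:basic}
Let $\norm{z-y}\le d$ and $e>0$. Each quantity below can be estimated within error $e$, with probability at least $1-\tau$, from $\Oc(b\log(1/\tau))$ gradient evaluations:
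\[
\begin{array}{lll}
\mathrm{(a)}&\nabla\varphi(y),& b=1+N^2/e^2;\\[2pt]
\mathrm{(b)}&\nabla\varphi(z)-\nabla\varphi(y),& b=1+N^2d^2/e^2;\\[2pt]
\mathrm{(c)}&\varphi(z)-\varphi(y),& b=1+N^2d^2/e^2+Nd^2/e;\\[2pt]
\mathrm{(d)}&\varphi(z)-\varphi(y)-\langle\nabla\varphi(y),z-y\rangle,& b=1+N^2d^4/e^2.
\end{array}
\]
\end{lemma}
We call such an estimate \emph{accurate} if it meets its error bound.

\paragraph{Descent:}
Let $B_0\supset\dots\supset B_J$ be the dyadic cubes of sides $1,\frac12,\dots,\frac1{64N}$ that contain $x$. Define
\begin{equation}\label{eq:v}
v(x):=u(B_0)+\sum_{j=1}^J D(B_j).
\end{equation}
Here $u(B_0)$ estimates $\nabla\varphi(c(B_0))$ and $D(B_j)$ estimates $\nabla\varphi(c(B_j))-\nabla\varphi(c(B_{j-1}))$, each within $1/(16(J+1))$. Like the estimator of \cite{TPPN}, this combines a plain gradient estimate with SARAH-type differences. Its terms are indexed by cubes rather than by iterations, so each is computed once and stored.

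A \emph{descent step} at $x$ computes $v(x)$. If $\norm{v(x)}\le7/8$, it halts the whole algorithm and outputs $x$. Otherwise it moves along a segment to $x-v(x)/(4N\norm{v(x)})$.

\begin{lemma}\label{le:descent}
Consider consecutive descent steps from $x$, of total length $\ell$.
\begin{itemize}
\item[$\mathrm{(a)}$] Suppose all estimates are accurate. Then any output has $\norm{\nabla\varphi}\le1$. The point $z$ at arc length $t$ satisfies $\varphi(z)\le\varphi(x)-5t/8$, and hence $g_x(z)\le-t/8$.
\item[$\mathrm{(b)}$] The cost is $\Ot(N^2(1+\ell))$. If the path stays in a ball of radius $r\ge1$, the cost is also $\Ot\big(N^2(1+\ell)^{4/5}r^{6/5}\big)$.
\end{itemize}
\end{lemma}

\paragraph{Testing cubes:}
Define two increasing functions
\begin{equation}\label{eq:gauge}
\chi(s):=\min\{s^2,s^4\},\qquad \psi(s):=\max\{s^2,s^4\},\qquad\text{so that }\chi(s)\psi(s)=s^6.
\end{equation}
For a family $\Bc$ of dyadic cubes, let $n_s(\Bc)$ count the dyadic cubes of side $s$ that contain a member of $\Bc$.

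\begin{lemma}\label{le:test}
Let $Q$ be a dyadic cube of side $r\in[1,N]$ within distance $r$ of $x$. Let $\Bc$ be a family of dyadic subcubes of $Q$ with common side $a\in[\frac1{4N},\frac14]$, and put $e:=16Na^2$. With
\begin{equation}\label{eq:testcost}
\Ot\Big(\frac{N^2}{e^2}\sum_{a\le s\le r}\chi(s)\,n_s(\Bc)\Big)
\end{equation}
gradient evaluations, one can compute a number $\widehat m(B)$ and a point $z_B$ for every $B\in\Bc$. If all estimates are accurate, they satisfy
\begin{equation}\label{eq:test}
|\widehat m(B)-m_x(B)|\le e,\qquad g_x(z_B)\le\widehat m(B)+e.
\end{equation}
\end{lemma}
We call this computation a \emph{test} of $\Bc$. Testing an empty family costs nothing.

\section{The hybrid search-and-descent algorithm}\label{sec:alg}
We now combine the two subroutines through a random choice of the cubes to be tested.

\subsection{The algorithm}
We search dyadic cubes with sides in $\mathcal R:=\{r_0,4r_0,16r_0,\dots,N\}$, where $r_0:=S^3$. Put $\nu:=3/64$, so that $r_0=N^\nu$. Let $w:=\max\{w_1,w_2,w_3\}$, where
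\begin{equation}\label{eq:w}
w_1(y):=5y-2+\nu,\quad w_2(y):=\frac{45y-12+19\nu}{13},\quad w_3(y):=\frac{285y-72+223\nu}{109}.
\end{equation}
For $r=N^y\in\mathcal R$, let $\rho_r$ be the least element of $2^{\mathbb Z}$ with $\psi(\rho_r)\ge N^{w(y)}$. Set
\begin{equation}\label{eq:par}
h_r:=\frac rS,\qquad a_r:=\frac14\sqrt{\frac{h_r}N},\qquad W_r:=\psi(\rho_r).
\end{equation}
Then $a_r\in2^{\mathbb Z}\cap[\frac1{4N},\frac14]$, and
\[
16Na_r^2=h_r,\qquad a_{r/4}=a_r/2,\qquad N^{w(y)}\le W_r<16N^{w(y)}.
\]
Since $y-1\le w(y)\le4y$ on $[\nu,1]$, we also have $a_r\le\rho_r\le r$.

Let $Q$ have side $r\in\mathcal R$. Its dyadic subcubes of side $a_r$ are its \emph{cells}. A \emph{cover} of a set $E$ of cells is a family of disjoint dyadic subcubes of $Q$, with sides in $[a_r,\rho_r]$, whose union contains every cell of $E$. Its \emph{weight} is the sum of $\psi(\side B)$ over its members $B$. Let $\Hc(E)$ be the least weight of a cover of $E$. This is a discrete Hausdorff content.

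\paragraph{Marking $Q$:}
Let $k_r:=\lceil(1+\log_2(\rho_r/a_r))\ln(1/\tau)\rceil$. Place $k_r$ particles in each dyadic subcube of $Q$ of side $\rho_r$. A particle in a cube of side $s>a_r$ has $64\psi(s/2)/\psi(s)\in\{4,16\}$ offspring. Each offspring is placed independently in a uniformly random child of that cube. A dyadic subcube of $Q$ is \emph{marked} if it has side at least $\rho_r$ or receives a particle. Marking needs no oracle calls, and every ancestor in $Q$ of a marked cube is marked.

\begin{lemma}\label{le:mark}
\emph{(a)} A given dyadic subcube of side $s\in[a_r,r]$ is marked with probability at most $k_r\psi(s)/W_r$.

\emph{(b)} A fixed set $E$ of cells with $\Hc(E)\ge W_r$ contains a marked cell with probability at least $1-\tau$.
\end{lemma}

\begin{algorithm}[ht]
\caption{(Hybrid search and descent)}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Initialization:} $x:=0$; all cubes are unsearched.
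\While{some unsearched dyadic cube with side in $\mathcal R$ is within distance $r_0$ of $x$}
\State Let $Q$ be a largest such cube and $r$ its side. Mark $Q$ with fresh randomness.
\State Let $\Bc$ consist of the marked cubes of side $a_N$.
\For{$R=N,N/4,\dots,r$}
\State Test $\Bc$. Remove from $\Bc$ every $B$ with $\widehat m(B)>h_R$.\label{st:prune}
\State If $R>r$, replace $\Bc$ by the marked children of its members.
\EndFor
\State If some $B\in\Bc$ has $\widehat m(B)\le-h_r$, set $x:=z_B$ for a $B\in\Bc$ minimizing $\widehat m$.\label{st:jump}
\State Take descent steps of total length $40h_r$, and declare $Q$ searched.\label{st:sink}
\EndWhile
\State Take descent steps until one of them halts the algorithm.\label{st:final}
\end{algorithmic}
\end{algorithm}

In Algorithm~\ref{alg:main}, no cube is searched twice. Because the largest eligible cube is chosen, all ancestors of $Q$ with sides in $\mathcal R$ are searched before $Q$. The \emph{trajectory} is the polygonal path of $x$, with the jumps of Step~\ref{st:jump} counted as segments.

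\subsection{Convergence analysis}
Consider the search of $Q$, begun at $x$. Define
\begin{equation}\label{eq:crit}
E_t:=\{\text{cells }C\text{ of }Q: m_x(C)\le t\},\qquad t_*:=\min\{t:\Hc(E_t)\ge W_r\}.
\end{equation}
The minimum exists. Indeed, there are finitely many cells, and since $\psi(s)/s^6$ decreases in $s$, a cover of all of them has weight at least $W_r(r/\rho_r)^6\ge W_r$.

A run is \emph{sound} up to a given moment if all estimates so far are accurate and each marking so far has marked a cell of its set $E_{t_*}$. That set is determined before the marking is drawn. Hence each estimate or marking fails with conditional probability at most $\tau$.

\subsubsection{What a search achieves}
\begin{lemma}\label{le:cover}
The following hold while the run is sound.
\begin{itemize}
\item[$\mathrm{(a)}$] The trajectory has length at most $2AN$. At most $\Oc(AN/r)$ searches of side $r$ are begun.
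\item[$\mathrm{(b)}$] When the search of a cube $Q$ of side $r$ ends, there is a cover $\Cc_Q$ of weight less than $W_r$, determined by the history so far, with the following property. For the current and every later position $x'$, it covers all cells $C$ of $Q$ with $m_{x'}(C)\le2h_r$.
\item[$\mathrm{(c)}$] The path in Step~\ref{st:final} stays within distance $r_0$ of its starting point.
\end{itemize}
\end{lemma}
The covers appear only in the analysis; the algorithm never computes them.

\subsubsection{Complexity of Algorithm~\ref{alg:main}}
A cube that survives Step~\ref{st:prune} at stage $R>r$ lies in the cover of the ancestor of $Q$ of side $R$. This leads to the central estimate.

\begin{lemma}\label{le:cost}
The total cost of the tests begun while the run is sound has expectation $\Ot(AN^3/S)$.
\end{lemma}

To obtain a deterministic cost bound, fix $\delta\in(0,\frac12]$ and make up to $\lceil\log_2(2/\delta)\rceil$ independent runs. Abort a run if its trajectory would become longer than $2AN$, or if its cost would exceed the budget $\overline T$ specified in Appendix~\ref{ap:main}. Return the first output, or $0$ if all runs abort. Let $\widetilde x$ be the returned point in the original coordinates.

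\begin{theorem}\label{th:main}
Let Assumption~\ref{as:A} hold with $p\le6$, and let $0<\varepsilon\le\sigma$. There is an absolute constant $C$ such that the procedure above has the following properties.
\begin{itemize}
\item[$\mathrm{(a)}$] We have $\Prob\big(\norm{\nabla f(\widetilde x)}\le\varepsilon/2\big)\ge1-\delta$, and always
\begin{equation}\label{eq:main}
\mathcal T_{ge}\le C\Big(1+\frac{L\Delta}{\sigma^2}\Big)\Big(\frac\sigma\varepsilon\Big)^{3-1/64}\log^C\Big(\frac{2A\sigma}{\varepsilon\delta}\Big).
\end{equation}
\item[$\mathrm{(b)}$] With $\delta:=(4AN^2)^{-2}$, we have $\E\norm{\nabla f(\widetilde x)}^2\le\varepsilon^2$. For fixed $L,\Delta,\sigma$, the cost is $\Ot(\varepsilon^{-191/64})$.
\end{itemize}
\end{theorem}

\subsection{Extension to arbitrary ambient dimension}
The dimension restriction is needed only for the expected objective.

\begin{corollary}\label{co:index}
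Let Assumption~\ref{as:A} hold with arbitrary $p$, and let $0<\varepsilon\le\sigma$. Suppose that $\nabla f(x)\in V$ for all $x$, where $V$ is an unknown subspace of dimension at most six. Then a point with $\norm{\nabla f}\le\varepsilon$ can be found with probability at least $1-\delta$ at the cost \eqref{eq:main}, with a larger absolute constant $C$.
\end{corollary}

\section{Conclusion}
Under average smoothness and bounded variance, the exponent $3$ of the hybrid SARAH-SGD method is not optimal on $\R^6$. The saving comes from spending accurate gradient estimates on a polynomially small part of the trajectory, and covering the rest by searches that mostly need rough estimates. The optimal exponent for $p=6$ remains undetermined here, as does the case $p=7$.

\appendix
\section{Appendix: Properties of the estimators}

\subsection{The proof of Lemma~\ref{le:basic}: Elementary estimates}
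We first construct an estimator with mean squared error at most $e^2/36$ from $\Oc(b)$ evaluations.

For (a), average stochastic gradients at $y$. For (b), average copies of $\nabla\varphi(z;\xi)-\nabla\varphi(y;\xi)$, whose variance is at most $N^2d^2$. For (c), use
\[
\frac1n\sum_{i=1}^n\Big\langle\nabla\varphi\big(y+\tfrac in(z-y);\xi_i\big),\,z-y\Big\rangle.
\]
Its bias is at most $Nd^2/n$ and its variance is at most $N^2d^2/n$. For (d), average copies of
\[
\big\langle\nabla\varphi(y+U(z-y);\xi)-\nabla\varphi(y;\xi),\,z-y\big\rangle,
\]
where $U$ is uniform on $[0,1]$ and independent of $\xi$. This is unbiased, with second moment at most $N^2d^4$.

Now apply the median selection of \cite{HS,NY}. Take $\lceil8\ln(1/\tau)\rceil$ independent copies of the estimator. By Markov's inequality, each has error at most $e/3$ with probability at least $3/4$. By Hoeffding's inequality, a strict majority do so with probability at least $1-\tau$. Return a copy within $2e/3$ of a strict majority of the copies, or any copy if there is none. On the event just described, such a copy exists. It has error at most $e$, because two strict majorities intersect. No step depends on the dimension. \qed

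\subsection{The proof of Lemma~\ref{le:descent}: Descent and its cost}
(a) The targets of the estimates in \eqref{eq:v} sum to $\nabla\varphi(c(B_J))$. Hence
\[
\norm{v(x)-\nabla\varphi(x)}\le\frac1{16}+N\cdot\frac{\sqrt6}{64N}\le\frac18.
\]
This proves the claim about the output. If the step does not halt, then $q:=v(x)/\norm{v(x)}$ satisfies $\langle\nabla\varphi(x),q\rangle\ge3/4$. For $0\le t\le1/(4N)$,
\[
\varphi(x-tq)\le\varphi(x)-\tfrac34t+\tfrac N2t^2\le\varphi(x)-\tfrac58t.
\]
Sum over the steps and use $\norm{z-x}\le t$ at arc length $t$.

(b) By Lemma~\ref{le:basic}(a,b), the term stored for a cube of side $s\in[\frac1{64N},1]$ costs $\Ot(N^2s^2)$. The path meets $\Oc((1+\ell)/s)$ such cubes, which gives the first bound. Inside a ball of radius $r$, it also meets only $\Oc((r/s)^6)$ of them. The second bound follows from
\[
\min\{(1+\ell)s,\ r^6s^{-4}\}\le\big((1+\ell)s\big)^{4/5}\big(r^6s^{-4}\big)^{1/5}=(1+\ell)^{4/5}r^{6/5},
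\]
summed over the $\Oc(\log N)$ sides. \qed

\subsection{The proof of Lemma~\ref{le:test}: Testing a family of cubes}
\emph{Reduction to vertices.} Write $z\in B$ as a convex combination $\sum_i\lambda_iz_i$ of the vertices of $B$. In the smoothness inequality at $z$ the linear terms cancel, so $\sum_i\lambda_i\varphi(z_i)\le\varphi(z)+3Na^2$. Also $\norm{z_i-x}\le\norm{z-x}+\sqrt6a$. Since $Na\ge1/4$, we have $\sqrt6a/2\le5Na^2$. Together with the continuity of $g_x$, this gives
\[
m_x(B)\le\min_i g_x(z_i)\le m_x(B)+8Na^2=m_x(B)+e/2.
\]
It therefore suffices to estimate $\varphi(z_i)-\varphi(x)$ within $e/2$ at every vertex. We then add the known penalty, and let $\widehat m(B)$ be the smallest result and $z_B$ its vertex. This gives \eqref{eq:test}.

\emph{Estimation.} Let $\mathcal D$ consist of the members of $\Bc$ and their ancestors in $Q$, including $Q$. Join $x$ to a vertex of $B\in\Bc$ by a chain through $c(Q)$, the corners of the successively smaller ancestors of $B$, and $c(B)$. Each chain has $K:=2+\log_2(r/a)$ links, and a link shared by several chains is estimated once. Put $e':=e/(12K)$, and note that $e'\le e\le N$.

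A link that leads to the corner of a cube of side $s\ge1$ has length $\Oc(s)$. By Lemma~\ref{le:basic}(c), its increment is estimated within $e'$ at cost $\Ot(N^2s^2/e^2)$.

Every other link joins $c(B')$ to a point $z$ in the closure of a cube $B'\in\mathcal D$ of side $s\le1$. There are at most $64$ such links for each $B'$. We first estimate $\nabla\varphi(c(B'))$ by a vector $v_{B'}$. If $s=1$, use Lemma~\ref{le:basic}(a) with error $e'$. If $s<1$, add to the parent's vector a difference estimate from Lemma~\ref{le:basic}(b) with error $e'/s$. Summing a geometric series gives
\[
\norm{v_{B'}-\nabla\varphi(c(B'))}\le2e'/s.
\]
Estimate the increment by $\langle v_{B'},z-c(B')\rangle$ plus the remainder estimate of Lemma~\ref{le:basic}(d) with error $e'$. The error is at most $(2\sqrt6+1)e'\le6e'$. The cost for $B'$ is $\Ot(1+N^2s^4/e^2)$. This is $\Ot(N^2s^4/e^2)$, because $e\le16Ns^2$.

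The error along a chain is at most $6Ke'=e/2$. Summing the costs over $\mathcal D$ gives \eqref{eq:testcost}. \qed

\section{Appendix: Convergence analysis of Algorithm~\ref{alg:main}}
We begin with the inequalities that dictate the choice \eqref{eq:w}.

\begin{lemma}\label{le:exp}
For $r,R\in\mathcal R$ with $r\le R$,
\begin{equation}\label{eq:exp}
\frac{S^3r^5}{N^2}\le W_r,\qquad
\frac{S^3}{R^2}\min\Big\{r^5,\ \frac{W_R^{3/2}+r^2W_R}{R}\Big\}\lesssim W_r.
\end{equation}
Moreover, $W_{r_0}<16S^{-28.25}$.
\end{lemma}

\begin{proof}
Write $r=N^y$ and $R=N^Y$, so that $\nu\le y\le Y\le1$. The first inequality follows from $w\ge w_1$. For the second, it suffices to show
\begin{align}
\min\{5y,\ \tfrac32w(Y)-Y\}-2Y+\nu&\le w(y),\label{eq:I}\\
\min\{5y,\ w(Y)+2y-Y\}-2Y+\nu&\le w(y).\label{eq:II}
\end{align}
We use $\min\{\alpha,\beta\}\le(1-\lambda)\alpha+\lambda\beta$ for $\lambda\in[0,1]$.

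\emph{Case $w(Y)=w_1(Y)$.} The second entry of the minimum in \eqref{eq:I} is $(13Y-6+3\nu)/2$. Taking $\lambda=4/13$ bounds the left side by exactly $w_2(y)$. In \eqref{eq:II} the second entry is $4Y+2y-2+\nu$. Taking $\lambda=1/2$ bounds the left side by
\[
\frac{7y-2+3\nu}{2}=w_2(y)-\frac{2-y-\nu}{26}\le w_2(y).
\]

\emph{Case $w(Y)=w_2(Y)$.} The second entry in \eqref{eq:I} is $(109Y-36+57\nu)/26$. Taking $\lambda=52/109$ bounds the left side by exactly $w_3(y)$. In \eqref{eq:II} the second entry is $2y+(32Y-12+19\nu)/13$. Taking $\lambda=13/16$ bounds the left side by
\[
\frac{41y-12+35\nu}{16}\le2.6y-0.6\le w_3(y).
\]

\emph{Case $w(Y)=w_3(Y)$.} The inequality $w_3(Y)\ge w_2(Y)$ gives $Y\le(31+69\nu)/100<0.35$. The function $\frac32w_3(Y)-3Y+\nu$ increases in $Y$ and is below $-0.47$ at $Y=0.35$. Since $w_3(y)\ge w_3(\nu)>-0.45$, we obtain \eqref{eq:I}. The slope of $w_3$ is less than $3$, so
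\[
w_3(Y)+2y-3Y+\nu\le w_3(y)-y+\nu\le w_3(y).
\]
This proves \eqref{eq:II}.

Finally, $w(\nu)=w_3(\nu)$ and $64w_3(\nu)=-3084/109<-28.25$, which gives the last claim.
\end{proof}

\subsection{The proof of Lemma~\ref{le:mark}: The branching search}
(a) For $s\le\rho_r$, induction over generations shows that the expected number of particles in the cube is $k_r\psi(s)/\psi(\rho_r)$. For $s\ge\rho_r$, the claimed bound is at least $1$.

(b) Let $B$ have side $s=2^ja_r\le\rho_r$. Let $\pi(B)$ be the probability that one particle in $B$, or one of its descendants, occupies a cell of $E$. Let $E_B$ be the set of cells of $E$ inside $B$, and put $H(B):=\Hc(E_B)/\psi(s)\in[0,1]$. We claim that
\[
\pi(B)\ge H(B)/(j+1).
\]
For $j=0$, both sides equal $1$ if $B\in E$, and $0$ otherwise.

For $j\ge1$, put $\kappa:=\psi(s/2)/\psi(s)$, and let $B'$ range over the children of $B$. Covering the children separately gives $H(B)\le\kappa\sum_{B'}H(B')$. Hence
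\[
1-\pi(B)=\Big(1-\frac1{64}\sum_{B'}\pi(B')\Big)^{64\kappa}
\le\exp\Big(-\kappa\sum_{B'}\pi(B')\Big)\le\exp(-H(B)/j).
\]
Since $1-\exp(-t)\ge t/(1+t)$ for $t\ge0$, we get $\pi(B)\ge H(B)/(j+H(B))$. This proves the claim.

The values $H(B)$ of the cubes of side $\rho_r$ sum to $\Hc(E)/W_r\ge1$. The initial particles evolve independently. So $E$ is missed with probability at most $\exp\big(-k_r/(1+\log_2(\rho_r/a_r))\big)\le\tau$. \qed

\subsection{The proof of Lemma~\ref{le:cover}: Covers that remain valid}\label{ap:cover}
(a) By \eqref{eq:test}, a jump from $x$ to $z$ has $g_x(z)\le0$. By Lemma~\ref{le:descent}(a), the same holds for a descent step. Thus every segment of the trajectory lowers $\varphi$ by at least half its length, and the total length is at most $2AN$. A cube of side $r$ is searched only if it is within distance $r_0\le r$ of the trajectory. There are $\Oc(1+AN/r)=\Oc(AN/r)$ such cubes.

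(b) Write $h:=h_r$. Let $x$ be the position at the start of the search, and $z$ the position after Step~\ref{st:jump}. We claim that
\begin{equation}\label{eq:afterjump}
g_x(z)\le t_*+2h.
\end{equation}
If $t_*>-2h$, this follows from $g_x(z)\le0$. Otherwise, soundness provides a marked cell $C$ with $m_x(C)\le t_*\le-2h$. Its ancestors in $Q$ are marked and have $m_x\le0$. By \eqref{eq:test}, neither they nor $C$ are removed in Step~\ref{st:prune}. Moreover $\widehat m(C)\le t_*+h\le-h$. So a jump is made, and \eqref{eq:test} gives \eqref{eq:afterjump}.

Let $x^+$ be the position after Step~\ref{st:sink}. Lemma~\ref{le:descent}(a) gives $g_z(x^+)\le-5h$. Every later move from $y$ to $y'$ has $g_y(y')\le0$. By \eqref{eq:tri}, every position $x'$ from $x^+$ on therefore satisfies $g_x(x')\le t_*-3h$. If $m_{x'}(C)\le2h$, then \eqref{eq:tri} gives $m_x(C)\le t_*-h$, that is, $C\in E_{t_*-h}$. Take $\Cc_Q$ to be a cover of $E_{t_*-h}$ of least weight, with ties broken by a fixed rule. By \eqref{eq:crit}, its weight is less than $W_r$.

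(c) Let $x$ be the position when Step~\ref{st:final} begins. The closed ball of radius $r_0$ about $x$ meets at most $4^6$ dyadic cubes of side $r_0$, and all of them have been searched. Every point of the ensuing path has $g_x\le0$. By (b), the part of the path inside the ball lies in the union of the covers of these cubes.

A member of one of these covers has side $b\ge a_{r_0}=S^{-31}/4$, so $b\le b^2/a_{r_0}\le\psi(b)/a_{r_0}$. By Lemma~\ref{le:exp}, the diameters of all the members sum to at most
\[
4^6\sqrt6\,\frac{W_{r_0}}{a_{r_0}}<4^9\sqrt6\,S^{2.75}.
\]
Choose $S_0$ so that this is less than $S^3=r_0$ for all $S\ge S_0$. The image of the union under $z\mapsto\norm{z-x}$ then has length less than $r_0$, so it cannot contain $[0,r_0]$. Since the path is continuous and starts at $x$, it never reaches the boundary of the ball. \qed

\subsection{The proof of Lemma~\ref{le:cost}: Amortized cost of the tests}
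All sums below run over searches begun while the run is sound.

\emph{Step 1: one search.} Fix a search of a cube $Q$ of side $r$, and condition on the history before its marking. This fixes the covers of all its ancestors. By Lemma~\ref{le:mark}(a) and \eqref{eq:gauge}, for every dyadic $B\subseteq Q$ of side $b$ and every $s\in[a_r,b]$,
\begin{equation}\label{eq:count}
\chi(s)\,\E\big[\#\{\text{marked cubes of side $s$ in }B\}\big]
\le\chi(s)\Big(\frac bs\Big)^6\frac{k_r\psi(s)}{W_r}=\frac{k_rb^6}{W_r}.
\end{equation}
The first test has $e=N/S$. By \eqref{eq:testcost} and \eqref{eq:count} with $B=Q$, its expected cost is
\begin{equation}\label{eq:first}
\Ot(S^2r^6/W_r).
\end{equation}

Now fix $R\in\mathcal R$ with $R>r$, and let $P$ be the ancestor of $Q$ of side $R$. While the run is sound, a cube that survives stage $R$ is a cell of $P$ with $m_x\le2h_R$. By Lemma~\ref{le:cover}(b), it belongs to
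\[
\mathcal M:=\{\text{marked subcubes of $Q$ of side $a_R$ that are covered by }\Cc_P\}.
\]
Given the history, $\mathcal M$ depends only on the marking. The next test involves only children of members of $\mathcal M$, and it has $e=R/(4S)$. If it is begun while the run is sound, its cost is therefore at most
\begin{equation}\label{eq:next}
\Ot\Big(\frac{N^2S^2}{R^2}\sum_{a_R\le s\le r}\chi(s)\,n_s(\mathcal M)\Big).
\end{equation}
Define
\[
\theta_R(Q):=
\begin{cases}
r^6&\text{if $Q$ lies in a member of $\Cc_P$},\\[2pt]
\min\Big\{r^6,\ r^2\sum_{B\in\Cc_P,\,B\subset Q}\psi(\side B)\Big\}&\text{otherwise.}
\end{cases}
\]
We claim that, for each $s\in[a_R,r]$,
\begin{equation}\label{eq:theta}
\chi(s)\,\E\,n_s(\mathcal M)\le k_r\theta_R(Q)/W_r.
\end{equation}
The bound with $r^6$ is \eqref{eq:count}. It remains to treat the second case, in which every member of $\Cc_P$ that meets $Q$ is contained in $Q$.

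Each cube counted by $n_s(\mathcal M)$ is marked and either lies in such a member or contains a marked such member. Consider a member $B$ of side $b$. If $s\le b$, then by \eqref{eq:count} it contributes at most
\[
k_rb^6/W_r=k_r\chi(b)\psi(b)/W_r\le k_rr^2\psi(b)/W_r
\]
to the left side of \eqref{eq:theta}. If $s>b$, it accounts for at most one cube, and only when it is marked. By Lemma~\ref{le:mark}(a), its contribution is then at most $\chi(s)k_r\psi(b)/W_r\le k_rr^2\psi(b)/W_r$. Summing over $B$ proves \eqref{eq:theta}.

Thus the conditional expectation of \eqref{eq:next} is
\begin{equation}\label{eq:cond}
\Ot\Big(\frac{N^2S^2}{R^2W_r}\,\theta_R(Q)\Big).
\end{equation}

\emph{Step 2: all searches of side $r$.} There are $\Oc(AN/r)$ of them, so $\sum_Q\theta_R(Q)\lesssim ANr^5$.

For a second bound, fix $P$. The cubes $Q\subset P$ of side $r$ are disjoint, and each is searched at most once. Those that lie in a member of $\Cc_P$ contribute at most the total volume of the members with side $b\ge r$. Such members have $b^6=\psi(b)^{3/2}$, so this volume is at most
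\[
\sum_{B\in\Cc_P}\psi(\side B)^{3/2}\le W_R^{3/2}.
\]
The other cubes $Q$ contribute at most $r^2W_R$ in total, because each member of $\Cc_P$ lies in at most one of them. There are $\Oc(AN/R)$ cubes $P$. Hence, for every realization of the run,
\begin{equation}\label{eq:amort}
\sum_Q\theta_R(Q)\lesssim AN\min\Big\{r^5,\ \frac{W_R^{3/2}+r^2W_R}{R}\Big\}.
\end{equation}

\emph{Step 3: summation.} Whether a search is begun while the run is sound is decided before its marking. By the tower property, we may therefore sum the conditional bounds. By \eqref{eq:cond}, \eqref{eq:amort} and Lemma~\ref{le:exp}, each pair $(r,R)$ contributes an expected cost of
\[
\Ot\Big(\frac{AN^3}{S}\cdot\frac{S^3}{R^2W_r}\min\Big\{r^5,\ \frac{W_R^{3/2}+r^2W_R}{R}\Big\}\Big)=\Ot\Big(\frac{AN^3}S\Big).
\]
By \eqref{eq:first} and Lemma~\ref{le:exp}, the first tests of the searches of side $r$ contribute
\[
\Ot\Big(\frac{AN}r\cdot\frac{S^2r^6}{W_r}\Big)=\Ot\Big(\frac{AN^3}S\cdot\frac{S^3r^5}{N^2W_r}\Big)=\Ot\Big(\frac{AN^3}S\Big).
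\]
Since $|\mathcal R|=\Oc(\log N)$, the lemma follows. \qed

\subsection{The proof of Theorem~\ref{th:main}: Total complexity}\label{ap:main}
(a) We first bound the cost of descent while the run is sound. By Lemmas~\ref{le:descent}(b) and~\ref{le:cover}(a), and since $h_r\ge1$, all executions of Step~\ref{st:sink} together cost
\[
\sum_{r\in\mathcal R}\Ot\Big(\frac{AN}r\,N^2h_r\Big)=\Ot\Big(\frac{AN^3}S\Big).
\]
By Lemma~\ref{le:cover}(a,c), the path in Step~\ref{st:final} has length at most $2AN$ and stays in a ball of radius $r_0$. Its cost is $\Ot\big(N^2(AN)^{4/5}r_0^{6/5}\big)$. This is $\Ot(AN^3/S)$, because $\frac45+\frac65\cdot\frac3{64}<\frac{63}{64}$.

Combine these bounds with Lemma~\ref{le:cost} and Markov's inequality. There is an absolute constant $C_1$ such that, with
\[
\overline T:=C_1\,\frac{AN^3}{S}\,\log^{C_1}\Big(\frac{AN}\tau\Big),
\]
a run is aborted while still sound with probability at most $1/4$. The length limit is never exceeded in a sound run.

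Let $M:=\lceil\log_2(2/\delta)\rceil$. Choose $\tau:=(\delta/(AN))^{C_2}$, with an absolute constant $C_2$ so large that $M(2\overline T+1)\tau\le\delta/2$. Each estimate uses at least one evaluation, and so does the first test of each search. A run therefore contains at most $2\overline T+1$ estimates and markings. It becomes unsound with probability at most $\delta/(2M)\le1/4$.

Each run thus aborts with probability at most $1/2$, and all $M$ runs abort with probability at most $\delta/2$. Some run is unsound with probability at most $\delta/2$. Outside these two events, the returned point has $\norm{\nabla\varphi}\le1$ by Lemma~\ref{le:descent}(a). The total cost is at most $M\overline T$. Since $N^3/S=N^{3-1/64}$ and $N\lesssim\sigma/\varepsilon$, we obtain \eqref{eq:main}.

(b) The returned point always lies within distance $2AN$ of $0$. Smoothness and the bound on the initial gap give $\norm{\nabla\varphi(0)}^2\le2AN^2$. So the returned point always has
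\[
\norm{\nabla\varphi}\le N\sqrt{2A}+2AN^2\le4AN^2.
\]
With the stated $\delta$, the expectation of $\norm{\nabla\varphi}^2$ at this point is at most $2$. Hence $\E\norm{\nabla f(\widetilde x)}^2\le2\sigma^2/N^2\le\varepsilon^2$. \qed

\subsection{The proof of Corollary~\ref{co:index}: Arbitrary ambient dimension}
Put $\eta:=\varepsilon/32$. We maintain orthonormal vectors $q_1,\dots,q_j$ with $j\le6$, starting from $j=0$. Let $\Pi$ be the orthogonal projection onto their span. The restriction of $f$ to $x_0+\operatorname{range}\Pi$, with projected stochastic gradients, satisfies Assumption~\ref{as:A} with the same constants.

In each round, Theorem~\ref{th:main} gives a point $z$ with $\norm{\Pi\nabla f(z)}\le\eta$; for $j=0$ take $z=x_0$. The dimension-free construction of Lemma~\ref{le:basic}(a) gives a vector $v$ with $\norm{v-\nabla f(z)}\le\eta$, at cost $\Ot(\sigma^2/\varepsilon^2)$. Allow each of these two operations a failure probability of $\delta/14$, and make at most seven rounds. Suppose that no operation fails.

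If $\norm v\le16\eta$, output $z$; then $\norm{\nabla f(z)}\le17\eta\le\varepsilon$. Otherwise, put $u:=(I-\Pi)v$. We have $\norm{\Pi v}\le2\eta$, so $\norm u\ge14\eta$. We also have
\[
\norm{u-\nabla f(z)}\le\norm{(I-\Pi)(v-\nabla f(z))}+\norm{\Pi\nabla f(z)}\le2\eta.
\]
Thus $q_{j+1}:=u/\norm u$ is orthogonal to the earlier vectors and lies within distance $1/7$ of $V$.

If seven rounds passed without an output, then with $\Pi_V$ the projection onto $V$,
\[
\frac17\ge\sum_{i=1}^7\operatorname{dist}(q_i,V)^2=7-\sum_{i=1}^7\norm{\Pi_Vq_i}^2\ge7-\dim V\ge1,
\]
a contradiction. So the procedure succeeds within seven rounds, with probability at least $1-\delta$. \qed

\end{document}
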